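# On the Teaching Complexity of Semilinear Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semilinear sets have two standard normal forms: unions of linear sets with linearly independent periods, and Boolean combinations of linear inequalities and congruences. Earlier work showed that certain single linear sets can be taught with few examples, however large their periods are. This paper proves such a result for semilinear sets in either normal form. Unions of $r$ linear sets with at most $k$ independent periods each have preference-based teaching dimension at most $(2r)^{c(k)}$, in every dimension. Boolean combinations of $h$ inequalities and $s$ congruences in $m$ variables have preference-based teaching dimension at most $((h+2)2^s)^{c(m)}$. Neither bound depends on the constants, periods, coefficients or moduli, although the classes have infinite VC dimension. For fixed $k$ and $m$, both bounds are optimal up to a polynomial. With positive examples alone, the first class requires at least $2^r$ examples.

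## 1 Introduction

A *semilinear set* is a finite union of *linear sets*, each of which consists of a constant vector plus all nonnegative integer combinations of finitely many periods. The semilinear sets are the Parikh images of context-free languages [17], and also the sets definable in Presburger arithmetic [7]. Every semilinear set is a finite union of *simple* linear sets, that is, linear sets with linearly independent periods [3, 12]. By quantifier elimination, it is also a Boolean combination of linear inequalities and congruences.

Semilinear sets have been studied in the PAC model [1, 14] and in the limit and query models [19]. The complexity bounds obtained there depend on the size of the numbers involved. So do the recent query bounds of González, Hermo and Lin [10] for unions of residue classes with a common element. Nguyen and Pak [16] showed that the VC dimension of Presburger formulas grows with their coefficients even when the numbers of variables and atoms are fixed.

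Gao, Simon and Zilles [6] found that a cooperative teacher can escape this dependence. They proved that the *recursive teaching dimension* (RTD) is finite for several families of single linear sets. Gao, Ries, Simon and Zilles [5] introduced the *preference-based teaching dimension* (PBTD), which equals the RTD on finite classes and is better suited to infinite ones. They showed that $k$ examples suffice for linear subsets of $\mathbb N_0$ with constant $0$ and at most $k$ periods. Both papers are motivated by semilinear sets, but treat only one linear set at a time. Unions were considered in [4] for non-discretised geometric objects. For unions of $r$ arithmetic progressions, a bound exponential in $r$ can be extracted from a covering theorem of Crittenden and Vanden Eynden [2]. For general semilinear sets in either normal form, we know of no earlier bound that is independent of the size of the numbers.

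This paper gives such bounds.

- Unions of $r$ simple linear sets with at most $k$ periods each can be taught with a number of examples polynomial in $r$, for fixed $k$ and in every dimension (Theorem 12). The components may overlap arbitrarily.
- Boolean combinations of $h$ inequalities and $s$ congruences in a fixed number of variables can be taught with a number of examples polynomial in $h$ and $2^s$ (Theorem 13).

In both cases the learner outputs the first consistent set in a fixed enumeration of the class, as in Gold's identification by enumeration [8].

General results on teaching do not give these bounds. If $N$ is a product of distinct primes $p_1,\dots,p_t$, then the sets $d\mathbb N_0$ shatter $\{N/p_1,\dots,N/p_t\}$, so the VC dimension is infinite. The same example shows why unions are delicate. The class $\{d\mathbb N_0: d\ge1\}$ has RTD $1$. After adding to each member the complement of the shattered set, the RTD is $t$. One must therefore prove that the components of a semilinear set cannot hide one another in this way.

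The proof cuts each set into pieces of the form "polytope intersected with a lattice coset". Some pieces are *tame*: in their long directions, their lattice nearly agrees with one from a reference list. The teacher presents two translated grids that are mostly labelled differently, but that tame pieces can hardly tell apart. Each such pair of grids forces measurable progress in every consistent set. After boundedly many rounds, the consistent sets form a class of small VC dimension, and a theorem of Hu, Wu, Li and Wang [11] applies.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$, and $\operatorname{aff}X$ for the real affine hull of $X$. A *coset* is a set $B=b+H$, where $b\in\mathbb Z^m$ and $H=H(B)$ is a subgroup of $\mathbb Z^m$ of any rank. Polytopes are convex and compact. Logarithms are to base $2$.

### 2.1 Semilinear Sets

For $c,p_1,\dots,p_j\in\mathbb N_0^m$, let $c+\langle p_1,\dots,p_j\rangle=\{c+\sum_i a_ip_i: a_i\in\mathbb N_0\}$. This linear set is *simple* if $p_1,\dots,p_j$ are linearly independent; $j=0$ is allowed. For $m,r,k\ge1$ and $h,s\ge0$, we study the following classes.

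(I) $\mathrm{SIMPLE}^m_{r,k}$ consists of all unions of at most $r$ simple linear subsets of $\mathbb N_0^m$ with at most $k$ periods each.

(II) $\mathrm{PRES}^m_{h,s}$ consists of all subsets of $\mathbb N_0^m$ defined by a Boolean function of $h$ inequalities $a\cdot x\le b$ and $s$ congruences $a\cdot x\equiv b \pmod d$. The Boolean function, the integer coefficients and the moduli are arbitrary.

Both $\bigcup_r\mathrm{SIMPLE}^m_{r,m}$ and $\bigcup_{h,s}\mathrm{PRES}^m_{h,s}$ equal the class of all semilinear subsets of $\mathbb N_0^m$.

### 2.2 Teaching Dimension and Preference-Based Teaching Dimension

For a set $L$, put $L(x)=+$ if $x\in L$ and $L(x)=-$ otherwise. $L$ is *consistent* with a set $T$ of labelled examples if $L(x)=b$ for all $(x,b)\in T$.

**Definition 1.** [5, 9, 18] A *teaching set* for $L$ w.r.t. a class $\mathcal L$ is a set of labelled examples with which $L$ is consistent and no other member of $\mathcal L$ is. Its least size is $\mathrm{TD}(L,\mathcal L)$, and $\mathrm{TD}_{\min}(\mathcal L)=\min_{L\in\mathcal L}\mathrm{TD}(L,\mathcal L)$.

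$\mathrm{PBTD}(\mathcal L)$ is the least $t$ for which some strict partial order on $\mathcal L$, the *preference*, has the following property. Each $L\in\mathcal L$ is consistent with a set of at most $t$ examples, and is preferred to all other members consistent with that set. $\mathrm{PBTD}^+$ is defined likewise with positive examples only.

Both $\mathrm{PBTD}$ and $\mathrm{PBTD}^+$ are monotonic under inclusion of classes. On a nonempty finite class, the PBTD equals the RTD of [20] and is at least $\mathrm{TD}_{\min}$ [5]. We use the following result.

**Proposition 2.** [11] *A nonempty finite class $\mathcal L$ of VC dimension $d$ satisfies $\mathrm{TD}_{\min}(\mathcal L)\le40d^2$.*

An elementary observation reduces our task to finite classes.

**Proposition 3.** *Let $\mathcal L$ be countable, and suppose that every nonempty finite subclass has $\mathrm{TD}_{\min}\le t$. Then $\mathcal L$ has an enumeration in which every member is distinguished from all earlier ones by at most $t+2$ examples. In particular, $\mathrm{PBTD}(\mathcal L)\le t+2$.*

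*Proof.* Write $\mathcal L=\{L_1,L_2,\dots\}$. Let $\mathcal F_j$ be the finite class of members of $\mathcal L$ that lie in the Boolean algebra generated by $L_1,\dots,L_j$.

Suppose $\mathcal F_j\subsetneq\mathcal H\subseteq\mathcal F_{j+1}$. A member of $\mathcal H\setminus\mathcal F_j$ contains a point $x$ and omits a point $y$ from the same atom of that algebra. The members of $\mathcal H$ consistent with $(x,+),(y,-)$ thus form a nonempty class disjoint from $\mathcal F_j$. The hypothesis, applied to this class, gives $L\in\mathcal H\setminus\mathcal F_j$ with $\mathrm{TD}(L,\mathcal H)\le t+2$.

Removing such members one at a time reduces $\mathcal F_{j+1}$ to $\mathcal F_j$. The hypothesis likewise reduces $\mathcal F_1$ to $\emptyset$. Enumerate $\mathcal F_1,\mathcal F_2\setminus\mathcal F_1,\dots$, each in reverse order of removal, and prefer earlier members to later ones. ∎

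## 3 Piecewise Periodic Subsets of $\mathbb Z^m$

The two normal forms will be handled together. A *coset list* is a sequence of cosets, each labelled $+$ or $-$, whose last entry is $\mathbb Z^m$. The first entry containing a point $x$ *decides* $x$ and gives it its label. The list is *nested* if, whenever $B$ decides $x$, every entry that contains $x$ and has the opposite label contains all of $B$.

**Definition 4.** Let $k\ge1$ and $\ell\ge2$. A set $L\subseteq\mathbb Z^m$ is *piecewise periodic of type $(k,\ell)$* if it is covered by at most $\ell$ pairwise disjoint polytopes, called *cells*, with the following properties. Each cell has dimension at most $k$ and at most $\ell$ facets. On the integer points of each cell, $L$ agrees with a nested coset list of at most $\ell$ entries.

We first show that, outside a few hyperplanes, a point of a cell can be moved along a coset to a place with plenty of room. As in Lenstra's integer programming algorithm [15], the proof rounds the polytope and reduces the lattice basis.

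**Lemma 5.** *For every $k$ there is an integer $R_k$ with the following property. Let $R\ge R_k$ and $W_0=R^{(k+4)^{k+1}}$. Let $K$ be a polytope of dimension $d\le k$ with at most $\ell$ facets, and let $B$ be a coset with $\operatorname{aff}B=\operatorname{aff}K$. Then there are a basis $v_1,\dots,v_d$ of $H(B)$, numbers $N_1,\dots,N_d>0$, and at most $\ell^{k^2}$ "exceptional" hyperplanes of $\operatorname{aff}K$ such that:*

(I) *$K-K\subseteq\sum_i[-N_i,N_i]\,v_i$;*

(II) *for every $x\in K\cap B$ outside the exceptional hyperplanes, there are a set $I\supseteq\{i:N_i>W_0\}$ and a real point $y\in x+\operatorname{span}\{v_i:i\in I\}$ with*
$$y+\sum_{i\in I}[-1,1]\,(R+N_i/W_0)\,v_i\subseteq K .$$

*Proof.* The case $d=0$ is trivial. Otherwise, John's theorem [13] gives a point $o$ and a centred ellipsoid $\mathcal E$ with $o+\mathcal E\subseteq K\subseteq o+d\mathcal E$. Use the Euclidean norm whose unit ball is $\mathcal E$. The lattice $H(B)$ has a basis with $\prod_i\|v_i\|\le\gamma\det H(B)$, where $\gamma$ depends only on $k$ (see [15]). By Cramer's rule and Hadamard's inequality, $|t_i|\,\|v_i\|\le\gamma\|\sum_jt_jv_j\|$. Put $N_i=2d\gamma/\|v_i\|$, $C=2k^2\gamma$ and $\Pi=\sum_i[-N_i,N_i]v_i$. Then
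$$o+C^{-1}\Pi\subseteq K\subseteq o+\tfrac12\Pi ,$$
which gives (I).

Take $R_k>\max(2,C,k^{k/2}k!)$. Among the $k+1$ numbers $S=R^{(k+4)^j}$ with $0\le j\le k$, choose one such that no $N_i$ lies in $(S,S^{k+4}]$. Put
$$I=\{i:N_i>S\},\qquad \delta=S^{-k-1},\qquad K_\delta=(1-\delta)K+\delta o .$$
Every $y\in K_\delta$ satisfies $y+\delta C^{-1}\Pi\subseteq K$. For $i\in I$ we have $\delta N_i/C\ge N_i/S^{k+2}\ge\max(2R,2N_i/W_0)$. So every $y\in K_\delta$ satisfies the inclusion in (II).

Identify $B$ with $\mathbb Z^d$ by means of the basis, and let $\pi$ be the projection onto the $e$ coordinates outside $I$. It remains to cover the points $x\in K\cap B$ with $\pi(x)\notin\pi(K_\delta)$ by hyperplanes. There are no such points if $e=0$.

If $e\ge1$, the polytope $\pi(K)$ has at most $\ell^k$ vertices, and hence at most $\ell^{k^2}$ facets. Its diameter is at most $\sqrt kS$. Each point of $\pi(K)\setminus\pi(K_\delta)$ is within distance $\delta\sqrt kS$ of the hyperplane of some facet. For a fixed facet, the points of $\pi(K)$ within that distance form a convex set of volume at most $\delta(\sqrt kS)^e<1/k!$. A full-dimensional lattice simplex has volume at least $1/e!$, so the integer points of this convex set lie in one hyperplane. The preimages of these hyperplanes are the exceptional ones. ∎

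A *piece* is a labelled set $P=K\cap B$, where $K$ is a cell and $B\subseteq\operatorname{aff}K$ is a coset. It comes equipped with a basis $v_1,\dots,v_d$ of $H(P):=H(B)$ and with *lengths* $N_1,\dots,N_d$. The piece is *full* if $B=\mathbb Z^m\cap\operatorname{aff}B$. In a sequence of pieces, the first one containing $x$ *decides* $x$.

**Lemma 6.** *Let $R$ and $W_0$ be as in Lemma 5. Every piecewise periodic set $L$ of type $(k,\ell)$ has a sequence of at most $\ell(2\ell^{k^2+1})^{k+1}$ pieces with the following properties.*

(I) *Each integer point $x$ of a cell is decided by a piece with label $L(x)$.*

(II) *If $P=K\cap B$ decides $x$, then some full piece contains $x$. Up to and including the first such piece, every piece that contains $x$ and has the label opposite to $P$ has a coset containing $B$.*

(III) *Each piece satisfies $P-P\subseteq\sum_i[-N_i,N_i]v_i$.*

(IV) *If $P=K\cap B$ decides $x$, then there are $I$ and $y$ as in Lemma 5(II).*

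*Proof.* Fix a cell $K$ and its coset list. We define a sequence for each nonempty section $K'$ of $K$ by an affine subspace, by recursion on dimension. Let $F=\operatorname{aff}K'$.

Call an entry $A$ of the list *retained* if $\operatorname{aff}(A\cap F)=F$. For each retained entry, apply Lemma 5 to $K'$ and $A\cap F$. For each other entry meeting $F$, declare exceptional one hyperplane of $F$ that contains $A\cap F$. The sequence for $K'$ begins with the sequences for its nonempty sections by exceptional hyperplanes. It ends with the block of pieces $K\cap(A\cap F)$ for the retained entries $A$, in their original order and with their original labels.

An integer point of $K'$ on an exceptional hyperplane is decided within one of the lower-dimensional sequences, and induction applies. Any other integer point $x$ of $K'$ lies in no piece of those sequences. Moreover, all entries containing $x$ are retained, including $\mathbb Z^m$, which yields a full piece. So (I) and (II) for $x$ follow from the properties of the original list. Assertions (III) and (IV) follow from Lemma 5.

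Each step of the recursion has at most $\ell^{k^2+1}$ branches. Concatenating the sequences of all cells gives the stated bound. ∎

## 4 Finite Classes of Piecewise Periodic Sets

Throughout this section, $\mathcal L$ is a nonempty finite class of piecewise periodic sets of type $(k,\ell)$. Put
$$n=\max\big(R_k,\ \ell(2\ell^{k^2+1})^{k+1}\big),\qquad g=14kn,\qquad Q=g!,\qquad E=Q^{2n},$$
$$R=2gE,\qquad W_0=R^{(k+4)^{k+1}},\qquad D=Q^{\lceil k\log(EQ)\rceil}.$$
Let $\tau$ be the least power of $Q$ with
$$\tau\ge\max(DEQ,\ 3kg^2E^2QW_0).\tag{1}$$
Then $DEQ$ divides $\tau$. For fixed $k$, $\log\tau$ is bounded by a polynomial in $n$. For every member of $\mathcal L$, fix once and for all a sequence of at most $n$ pieces as in Lemma 6.

The *grid* with base $z$ and steps $u_1,\dots,u_t\in\mathbb Z^m$ is the family of points $z+\sum_j\alpha_ju_j$ indexed by $\alpha\in[g]^t$. The steps need not be independent. Points of a grid are always counted by their indices. In particular, the *density* of a set in the grid is the fraction of indices whose points belong to the set.

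**Lemma 7.**

(I) *Suppose a subset of a coset $B$ has density greater than $1/g$ in a grid. For each step $u$, the subset contains two points differing by $au$ with $1\le a<g$. In particular, $Qu\in H(B)$.*

(II) *Let $\mathcal B$ be a family of at most $n$ cosets, none containing the integer point $x$, and let $U_1,U_2$ be subgroups of $\mathbb Z^m$. There is a power $q\le E$ of $Q$ such that the following holds for $i=1,2$. If $u_1,\dots,u_t$ generate $U_i$, then $\bigcup\mathcal B$ has density at most $n/g$ in every grid with base in $x+qU_i$ and steps $qu_1,\dots,qu_t$.*

*Proof. Assertion (I).* In each coordinate direction, some line of $[g]^t$ contains two indices of points of the subset.

*Assertion (II).* For each $B\in\mathcal B$ and each $i$, at most one power $q$ of $Q$ satisfies both $qU_i\not\subseteq H(B)$ and $qQU_i\subseteq H(B)$. Choose $q\in\{1,Q,\dots,Q^{2n}\}$ different from all these powers. If $qU_i\subseteq H(B)$, then $B$ misses $x+qU_i$, because $x\notin B$. Otherwise $qQU_i\not\subseteq H(B)$, and $B$ has density at most $1/g$ by (I). ∎

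**Definition 8.** A *state* is a pair $(\mathcal G,W)$, where $W\ge\tau$ is a power of $Q$ and $\mathcal G$ is a finite, intersection-closed family of subgroups of $\mathbb Z^m$ with $\mathbb Z^m\in\mathcal G$.

For a piece $P$, let $\Lambda(P)$ be the group generated by the basis vectors $v_i$ with $N_i>W$, and let $V(P)$ be its real span. The piece is *tame* in this state if some $G\in\mathcal G$ satisfies
$$W\Lambda(P)\subseteq G\qquad\text{and}\qquad W\,(G\cap V(P))\subseteq\Lambda(P).$$
A member $L$ of $\mathcal L$ is *settled* if some subsequence of its tame pieces labels all points as $L$ does, with undecided points labelled $-$.

Since $\Lambda(P)$ is generated by part of a basis, $\Lambda(P)=H(P)\cap V(P)$. Consequently, full pieces and pieces with $\Lambda(P)=\{0\}$ are tame, with $G=\mathbb Z^m$. It also follows that a tame piece stays tame when $\mathcal G$ and $W$ increase. Hence a settled set stays settled.

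The next lemma will show that the settled sets form a class of small VC dimension.

**Lemma 9.** *There is $c_1=c_1(k)$ such that, in every state $(\mathcal G,W)$, the tame pieces of all members of $\mathcal L$ have at most*
$$|\mathcal G|\,(2zW)^{c_1}(z+1)^{(k+1)\ell}$$
*distinct intersections with any set $Z$ of $z\ge1$ points.*

*Proof.* Let $P=K\cap B$ be tame with witness $G$, and suppose $x_0\in P\cap Z$. Let $\pi$ map a vector of $H(P)$ to its coordinates with $N_i\le W$. Its kernel is $\Lambda(P)$. By Lemma 6(III), the vectors $\pi(x-x_0)$ with $x\in P\cap Z$ have integer entries of absolute value at most $W$.

Choose $x_1,\dots,x_e\in P\cap Z$, with $e\le k$, such that the $\pi(x_i-x_0)$ form a basis of the span of these vectors. By Cramer's rule, there are an integer $\Delta\ge1$ and integers $\beta_i(x)$, all of absolute value at most $k!W^k$, such that
$$\xi(x):=\Delta(x-x_0)-\sum_i\beta_i(x)(x_i-x_0)\in\Lambda(P)\qquad\text{for all }x\in P\cap Z .$$
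Let $V'\subseteq V(P)$ be the span of the vectors $\xi(x)$. Let $H_0$ be the group generated by the $x_i-x_0$ and by $W(G\cap V')$. Tameness gives $H_0\subseteq H(P)$. It also gives $W\xi(x)\in G\cap V'$, so that $W^2\Delta(x-x_0)\in H_0$.

Let $H'$ be generated by $H_0$ and all $x-x_0$ with $x\in P\cap Z$. Then
$$H_0\subseteq H'\subseteq(W^2\Delta)^{-1}H_0\qquad\text{and}\qquad P\cap Z=Z\cap K\cap(x_0+H').$$

We count the possible cosets $x_0+H'$. The group $H_0$ is determined by $G$, by $x_0,\dots,x_e$, by $\Delta$, and by at most $k$ vectors $\xi(x)$ spanning $V'$. Each of these vectors is specified by a point of $Z$ and its coefficients $\beta_i(x)$. Since $H_0$ has rank at most $k$, there are then at most $(W^2\Delta)^{k^2}$ choices for $H'$. For a suitable $c_1$, this makes fewer than $|\mathcal G|(2zW)^{c_1}$ cosets in all.

Finally, the affine hull of $x_0+H'$ lies in $\operatorname{aff}K$. Within it, $K$ is an intersection of at most $\ell$ halfspaces. By Sauer's lemma, halfspaces in dimension at most $k$ cut out at most $(z+1)^{k+1}$ subsets of $z$ points. ∎

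Consider a passage from a state $(\mathcal G,W)$ to a state $(\mathcal G',\tau W)$ with $\mathcal G'\supseteq\mathcal G$. Say that $L$ *advances* if one of its pieces has a length in $(W,\tau W]$, or if one of its pieces is tame in the new state but not in the old one. The following lemma is the main step.

**Lemma 10.** *Let $\emptyset\ne\mathcal C\subseteq\mathcal L$, and let $(\mathcal G,W)$ be a state. There are a state $(\mathcal G',\tau W)$ with $\mathcal G\subseteq\mathcal G'$ and $|\mathcal G'|\le2|\mathcal G|$, and a set $T$ of at most $2g^{2k}$ labelled examples, such that:*

(I) *some member of $\mathcal C$ is consistent with $T$;*

(II) *every member of $\mathcal C$ consistent with $T$ is settled in $(\mathcal G,W)$ or advances.*

*Proof.* Unless stated otherwise, "tame" and $\Lambda(\cdot)$ refer to $(\mathcal G,W)$.

Call $L\in\mathcal C$ *quiet* if it does not advance in the passage to $(\mathcal G,\tau W)$. A member that is not quiet advances for every choice of $\mathcal G'$, so only quiet members need attention. For their pieces, $\Lambda(\cdot)$ is the same at the thresholds $W$ and $\tau W$.

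Let $\widetilde L$ be the set described by the subsequence of all tame pieces of $L$. An *error point* of $L$ is a point where $L$ and $\widetilde L$ differ. Every error point lies in a cell. A piece is *active* if it belongs to a quiet $L\in\mathcal C$ and decides an error point of $L$. An active piece is not tame. If there are no active pieces, then all quiet members are settled, and we take $T=\emptyset$ and $\mathcal G'=\mathcal G$. Assume from now on that there is an active piece.

*Step 1: an extremal piece.* For a nonzero subgroup of $\mathbb Z^m$, let $\operatorname{disc}$ denote the Gram determinant of a basis. It is a positive integer. Choose an active piece $P=K\cap B$ by the following criteria, in order of priority:

1. the rank of $\Lambda(P)$ is maximal;
2. the largest divisor of $\operatorname{disc}\Lambda(P)$ coprime to $Q$ is minimal;
3. $\operatorname{disc}\Lambda(P)$ is minimal.

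Let $L$ be the member to which $P$ belongs. Write $\Lambda=\Lambda(P)$ and $V=V(P)$, and number the basis of $P$ so that $v_1,\dots,v_\rho$ generate $\Lambda$. Then $\rho\ge1$, and $N_i>\tau W$ for $i\le\rho$. Define
$$\mathcal G'=\mathcal G\cup\{G\cap\Lambda:G\in\mathcal G\},\qquad M=kgEQW .$$
Call a grid *ample* if, for some power $q\le E$ of $Q$, its steps include $qv_i$ and $qMv_i$ for all $i\le\rho$.

**Claim A.** *If a piece $P'$ has density greater than $1/g$ in an ample grid, then $EQ\Lambda\subseteq\Lambda(P')$. If $P'$ is also active, then $V(P')=V$ and $D\Lambda(P')\subseteq\Lambda$.*

To prove the claim, fix $i\le\rho$. By Lemma 7(I), $qQv_i\in H(P')$, and two points of $P'$ differ by $(aM/Q)\cdot qQv_i$ for some $a\ge1$. The coordinates of $qQv_i$ in the basis of $P'$ are integers, and $aM/Q>W$. By Lemma 6(III), the coordinates whose lengths are at most $W$ must therefore vanish. Thus $qQv_i\in\Lambda(P')$, which gives the first statement.

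If $P'$ is active, criterion 1 gives $V(P')=V$. The index $\iota$ of $EQ\Lambda$ in $\Lambda(P')$ then satisfies
$$\iota^2\operatorname{disc}\Lambda(P')=(EQ)^{2\rho}\operatorname{disc}\Lambda .$$
By criterion 2, every prime factor of $\iota$ divides $Q$, and $P'$ ties with $P$ in that criterion. Criterion 3 now gives $\iota\le(EQ)^k$. Hence $\iota$ divides $D$, and the claim follows.

*Step 2: a translation that tame pieces do not detect.* Let $G^*\in\mathcal G$ be the intersection of all $G\in\mathcal G$ that contain $WEQ\Lambda$. Then $\tau W\Lambda\subseteq G^*$. As $L$ is quiet, $P$ is not tame in $(\mathcal G,\tau W)$. So there is $w\in G^*\cap V$ with $\tau Ww\notin\Lambda$. Choose $u\equiv Ww\pmod{EQ\Lambda}$ whose coordinates in $v_1,\dots,v_\rho$ lie in $[0,EQ)$. Then
$$u\in V\cap\mathbb Z^m\qquad\text{and}\qquad\tau u\notin\Lambda.\tag{2}$$

**Claim B.** *If a tame piece $P'$ has density greater than $1/g$ in an ample grid, then $u\in H(P')$.*

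Indeed, Claim A gives $EQ\Lambda\subseteq\Lambda(P')$. A witness $G$ for the tameness of $P'$ therefore contains $WEQ\Lambda$, and hence contains $G^*$. Thus $w\in G\cap V(P')$, and so $Ww\in\Lambda(P')$. It follows that $u\in\Lambda(P')$.

*Step 3: placing the grids.* Let $x$ be an error point of $L$ decided by $P$, and let $P^*$ be the first tame piece of $L$ containing $x$. Full pieces are tame, so $P^*$ exists by Lemma 6(II). Its label is opposite to that of $P$, and the same assertion gives $P\subseteq P^*$.

Let $\mathcal B$ consist of the cosets of those pieces of $L$ in the cell $K$ that do not contain $x$. Call a point *generic* if it lies outside $\bigcup\mathcal B$. A generic point of $K$ belongs only to pieces of $L$ that contain $x$. Hence:

- $L$ gives every generic point of $P$ the label of $P$;
- $\widetilde L$ gives every generic point of $P^*$ the label of $P^*$.

Take $I$ and $y$ from Lemma 6(IV), and note that $[\rho]\subseteq I$. Apply Lemma 7(II) at $x$, with both subgroups equal to the group $U$ generated by $\{v_i:i\in I\}$. This gives a number $q_0\le E$. Choose a base in $x+q_0U$ whose coordinates differ from those of $y$ by at most $q_0$. The grid with this base and steps $q_0v_i$, $i\in I$, contains a generic point $x'\in B$. The coordinates of $x'$ differ from those of $y$ by at most $(g+1)q_0\le R$. Therefore
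$$x'+\sum_{i\le\rho}[-1,1]\,(\tau W/W_0)\,v_i\subseteq K.\tag{3}$$

Apply Lemma 7(II) again, now at $x'$ with the subgroups $\Lambda$ and $\Lambda+\mathbb Zu$, to obtain $q$. Let $\Gamma$ be the grid with base $x'$ and the $2\rho$ steps $qv_i,qMv_i$ for $i\le\rho$. Let $\Gamma^*$ be the grid with the additional step $qu$. Both grids are ample, and in both the generic points have density at least $1-n/g$.

Relative to $x'$, all points of these grids have coordinates at most $3gEM$, and $3gEM\le\tau W/W_0$ by (1). By (3), both grids lie in $K$. In particular, $\Gamma\subseteq P\subseteq P^*$. Claim B gives $u\in H(P^*)$, so $\Gamma^*\subseteq P^*$ as well.

*Step 4: the examples.* The error points of $L$ have density at most $n/g$ in $\Gamma^*$. Otherwise some active piece $P'$ of $L$ would have density greater than $1/g$ there. Lemma 7(I) and Claim A would give $qQu\in H(P')\cap V=\Lambda(P')$, and then $DqQu\in\Lambda$. This contradicts (2), since $DqQ$ divides $\tau$.

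So $L$ gives the label of $P^*$ to at least a fraction $1-2n/g$ of $\Gamma^*$. By averaging, the same holds on $\Gamma+u'$ for some $u'=\beta qu$ with $\beta\in[g]$. On $\Gamma$, at least a fraction $1-n/g$ of the points receive the label of $P$. Thus
$$L(z)\ne L(z+u')\quad\text{for at least a fraction }1-3n/g\text{ of the points }z\in\Gamma.\tag{4}$$
Let $T$ consist of the points of $\Gamma$ and $\Gamma+u'$, labelled according to $L$. Then $|T|\le2g^{2k}$, and (I) holds.

*Step 5: every consistent quiet set advances.* Let $L'\in\mathcal C$ be quiet and consistent with $T$. Let $P'$ be a tame piece of $L'$, and let $\Gamma'$ be either $\Gamma$ or $\Gamma+u'$. We show that the points $z\in\Gamma'$ with $z\in P'$ but $\{z-u',z+u'\}\not\subseteq P'$ make up at most a fraction $2k/g$ of $\Gamma'$.

This is clear if $P'$ has density at most $1/g$ in $\Gamma'$. Otherwise $u'\in H(P')$ by Claim B. On every line of the index set in one of the $\rho$ directions belonging to the steps $qMv_i$, discard the first and the last point of $P'$. This discards at most a fraction $2k/g$ of $\Gamma'$. For each remaining point $z\in P'$, convexity shows that the cell of $P'$ contains $z\pm qMv_i$ for all $i\le\rho$. The coordinates of $u'$ are nonnegative and have sum at most $kgqEQ\le qM$. So the cell contains $z\pm u'$, and hence so does $P'$.

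Applying this to both grids and to all tame pieces of $L'$, we find that $z$ and $z+u'$ lie in the same tame pieces of $L'$ for all but a fraction $4kn/g$ of the points $z\in\Gamma$. For these $z$ we have $\widetilde{L'}(z)=\widetilde{L'}(z+u')$. On the other hand, $L'$ satisfies (4), because it is consistent with $T$. Since $(3n+4kn)/g\le1/2$, at least half of the points $z\in\Gamma$ have the property that $z$ or $z+u'$ is an error point of $L'$.

The error points of $L'$ therefore have density at least $1/4$ in one of the two grids. Some active piece $P''$ of $L'$ then has density at least $1/(4n)>1/g$ in that grid. Claim A gives
$$V(P'')=V,\qquad D\Lambda(P'')\subseteq\Lambda,\qquad EQ\Lambda\subseteq\Lambda(P'').$$
Hence $P''$ is tame in $(\mathcal G',\tau W)$, with witness $\Lambda$. Being active, it is not tame in $(\mathcal G,W)$. So $L'$ advances. ∎

**Theorem 11.** *For every $k$ there is $c_2=c_2(k)$ such that every nonempty finite class $\mathcal L$ of piecewise periodic sets of type $(k,\ell)$ satisfies $\mathrm{TD}_{\min}(\mathcal L)\le\ell^{c_2}$.*

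*Proof.* Start with $\mathcal C=\mathcal L$ and the state $(\{\mathbb Z^m\},\tau)$. Apply Lemma 10 for $J=(k+1)n+1$ rounds, each time keeping only the members consistent with the new examples. The final class $\mathcal C$ is nonempty. The final state has $|\mathcal G|\le2^J$ and $W=\tau^{J+1}$.

A member has at most $kn$ lengths, each of which lies in at most one of the intervals $(\tau^j,\tau^{j+1}]$. Each of its at most $n$ pieces becomes tame at most once. So no member advances in all $J$ rounds, and every member of $\mathcal C$ is settled in the final state.

A settled set is described by a sequence of at most $n$ labelled tame pieces. If $\mathcal C$ shatters $z\ge1$ points, Lemma 9 therefore gives
$$2^z\le\Big(3\cdot2^J(2z\tau^{J+1})^{c_1}(z+1)^{(k+1)\ell}\Big)^n .$$
For fixed $k$, the numbers $\ell$, $J$ and $\log\tau$ are bounded by polynomials in $n$. Taking logarithms shows that the VC dimension $d$ of $\mathcal C$ is also bounded by a polynomial in $n$.

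By Proposition 2, some member of $\mathcal C$ has a teaching set of size at most $40d^2$ w.r.t. $\mathcal C$. Adding the examples from all rounds gives a teaching set w.r.t. $\mathcal L$ of size at most $40d^2+2Jg^{2k}$. For fixed $k$, this is bounded by a polynomial in $\ell$. ∎

## 5 Unions of Simple Linear Sets

To apply Theorem 11 to a finite class of infinite sets, we truncate. Choose $\nu$ so large that the members have distinct intersections with
$$X_\nu=\Big\{x\in\mathbb R_{\ge0}^m:\sum_ix_i\le\nu\Big\}.$$
Examples outside $X_\nu$ distinguish no two truncated sets. After such examples are deleted, a teaching set for $L\cap X_\nu$ in the truncated class is a teaching set for $L$ in the original class.

**Theorem 12.** *For every $k$ there is $c(k)$ such that, for all $m$ and $r$:*

(I) *$r\le\mathrm{PBTD}(\mathrm{SIMPLE}^m_{r,k})\le(2r)^{c(k)}$;*

(II) *every finite subclass of $\mathrm{SIMPLE}^m_{r,k}$ has RTD at most $(2r)^{c(k)}$;*

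(III) *$\mathrm{PBTD}^+(\mathrm{SIMPLE}^m_{r,k})\ge2^r$.*

*Proof. Assertion (I).* By linear independence, a simple linear set $c+\langle p_1,\dots,p_j\rangle$ is the intersection of the cone $c+\sum_i\mathbb R_{\ge0}p_i$ with the coset $c+\sum_i\mathbb Zp_i$. Write a member of the class accordingly as $L=\bigcup_i(C_i\cap A_i)$, with at most $r$ terms, and put $F_i=\operatorname{aff}C_i$.

Within $F_i$, each set $C_j\cap F_i$ is defined by at most $3k$ inequalities with integer coefficients: at most $2k$ describe $F_j\cap F_i$, and at most $k$ come from the cone. On the integer points of $F_i$, these at most $3kr$ inequalities have at most $(3kr+1)^k$ truth patterns. Express the negation of $a\cdot x\le b$ as $a\cdot x\ge b+1$. The patterns then define disjoint polytopes that cover the integer points of $C_i\cap X_\nu$. Each of these polytopes is contained in or disjoint from each $C_j$. Discard those contained in some $C_j$ with $j<i$.

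The polytopes that remain, over all $i$, are pairwise disjoint and cover $L\cap X_\nu$. For such a cell $K$, list the cosets $A_j$ with $K\subseteq C_j$, labelled $+$, followed by $\mathbb Z^m$, labelled $-$. This list is nested and agrees with $L$ on $K$. So $L\cap X_\nu$ is piecewise periodic of type $(k,(4kr+1)^{k+1})$. Theorem 11 and Proposition 3 give the upper bound.

For the lower bound, the class contains all subsets of a fixed $r$-element set, and this subclass has $\mathrm{TD}_{\min}=r$.

*Assertion (II).* This follows from (I), since the PBTD is monotonic and equals the RTD on finite classes.

*Assertion (III).* By monotonicity, it suffices to treat $m=k=1$. Suppose $\mathbb N_0$ is taught with fewer than $2^r$ positive examples. These miss some residue class $a$ modulo $2^r$. The complement $L'$ of that class in $\mathbb N_0$ is the union of the $r$ progressions
$$\{x\in\mathbb N_0:x\equiv a+2^{i-1}\ (\mathrm{mod}\ 2^i)\},\qquad i\in[r].$$
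As $L'$ is consistent with the examples, $\mathbb N_0$ must be preferred to $L'$. But $\mathbb N_0$ is consistent with any positive examples for $L'$, so $L'$ must be preferred to $\mathbb N_0$. This is a contradiction. ∎

The finiteness assumption in (II) is needed. By [6, Proposition 12], already $\mathrm{SIMPLE}^1_{1,1}$ has infinite RTD.

## 6 Sets Defined by Inequalities and Congruences

The next result is not a consequence of Theorem 12. For a prime $p$, the single negated congruence $x\not\equiv0\pmod p$ requires $p-1$ simple linear sets.

**Theorem 13.** *For every $m$ there is $c(m)$ such that, for all $h$ and $s$,*
$$(\lfloor h/m\rfloor+1)^m\,2^s\ \le\ \mathrm{PBTD}(\mathrm{PRES}^m_{h,s})\ \le\ \big((h+2)2^s\big)^{c(m)}.$$
*The upper bound also holds for the RTD of every finite subclass.*

*Proof.* Let $L\in\mathrm{PRES}^m_{h,s}$. As in the preceding proof, the truth patterns of its inequalities divide the integer points of $X_\nu$ among at most $(h+1)^m$ disjoint polytopes. Each has at most $h+m+1$ facets.

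For $I\subseteq[s]$, let $A_I$ be the set of integer solutions of the congruences indexed by $I$. It is empty or a coset, and $A_\emptyset=\mathbb Z^m$. In each cell, list the nonempty $A_I$ in order of decreasing $|I|$. Label $A_I$ with the value that the Boolean function takes in this cell when exactly the congruences in $I$ hold.

A point $x$ is decided by the entry $A_I$ for which $I$ is the set of all congruences that $x$ satisfies. This entry is contained in every entry containing $x$. So the list is nested and agrees with $L$. Thus $L\cap X_\nu$ is piecewise periodic of type $(m,(h+m+2)^m2^s)$. Theorem 11 and Proposition 3 give the upper bound, and the statement on the RTD follows as before.

For the lower bound, take distinct primes $p_1,\dots,p_s$ and the congruences $x_1\equiv0\pmod{p_i}$. Use $\lfloor h/m\rfloor$ inequalities for each coordinate to cut its range into intervals of at least $p_1\cdots p_s$ integers each. These conditions partition $\mathbb N_0^m$ into $(\lfloor h/m\rfloor+1)^m2^s$ nonempty parts, and every union of parts belongs to the class. Within the subclass of these unions, every teaching set must meet every part. ∎

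## 7 Conclusion

In both normal forms, the number of examples needed to teach a semilinear set is governed by the number of building blocks and not by the integers occurring in them. Negative examples are essential for the polynomial bound, even for unions of arithmetic progressions. Table 1 summarises the results.

| Class | VC dimension | PBTD at least | PBTD at most | Reference |
|---|---|---|---|---|
| $\mathrm{SIMPLE}^m_{r,k}$ | $\infty$ | $r$ (and $2^r$ with positive examples only) | $(2r)^{c(k)}$ | Theorem 12 |
| $\mathrm{PRES}^m_{h,s}$, $s\ge1$ | $\infty$ | $(\lfloor h/m\rfloor+1)^m2^s$ | $((h+2)2^s)^{c(m)}$ | Theorem 13 |

*Table 1. Summary of results.*

The bounds refer to the two normal forms. Converting a linear set with dependent periods into simple ones may require a number of components that grows with the periods. The enumerations depend on the parameters of the class, and we make no claim about the cost of computing them. The exponent in Theorem 13 must grow with $m$, as the lower bound shows. We do not know whether the exponent in Theorem 12 must grow with $k$, or whether a bound polynomial in both $r$ and $k$ holds.
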